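# Parametric resonance in path-following control of road vehicles: what singles out the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedforward-feedback steering controller of Qin, Zhang, Takács, Stépán and Orosz is studied on the kinematic bicycle model. A sign condition on its two gains guarantees stability on all roads of constant curvature. We ask on which closed roads this condition remains sufficient. Among simple closed roads with continuous curvature, only circles have this property: on every other one, an open set of gains with the correct signs makes exact tracking unstable. In contrast, for every turning number $n\ge2$ there are noncircular closed roads on which all such gains give local exponential stability, provided that the reference point is followed continuously through the crossings. The proofs use the fact that the undamped error dynamics is the spectral problem of the Camassa–Holm equation. An explicit test is also given for the gains that yield uniform local exponential stability on all roads with a given curvature bound.

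**Keywords:** Vehicle dynamics and control · Parametric resonance · Hill's equation · Finite-gap potential

## 1 Introduction

It has been known since the work of Mathieu, Floquet and Hill in the nineteenth century that periodic variation of a parameter can destabilize an oscillator that is stable for each fixed value of the parameter. In 1946, Borg showed that a Hill equation without instability gaps has a constant coefficient [4]. Nonconstant coefficients may still have only finitely many gaps [5], and these finite-gap coefficients later became central in the theory of solitons. In this paper they turn out to govern a question about steering automated vehicles.

Qin, Zhang, Takács, Stépán and Orosz [1] proposed a low-complexity path-following controller. It adds a nonlinear feedback with gains $k_1,k_2$ to the steering angle required by the curvature at the closest point of the road. Linearizing about a constant curvature, they obtained the sufficient stability condition

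$$k_1<0,\qquad k_2>0, \tag{1}$$

which does not involve the road. They inferred that roads of varying curvature are tracked as well, and illustrated this on closed tracks. Later work treated arbitrary sensor locations, with the curvature variation as an additive input [2], and examined basins of attraction in the presence of tires, delay and saturation [3]. However, the curvature also multiplies the tracking errors. This suggests a question that does not appear to have been asked: *on which closed roads is (1) sufficient for stability?*

Our first and main result is that, among simple closed roads with continuous curvature, (1) is sufficient only on circles. This does not follow from Borg's theorem. Condition (1) gives access to only a half-line of the spectral parameter, and a road could hide all of its gaps outside that half-line. We prove that hiding them requires more total turning than a convex closed curve has, and is impossible if the curvature vanishes anywhere.

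The second result shows that the obstruction is sharp. For each turning number $n\ge2$, we construct noncircular closed roads that hide their only gap, and we prove that they are locally stable for all gains in (1).

The third result reverses the question and identifies the gains that work on all roads with a given curvature bound. It shows that the gains used in [1] are locally stabilizing for the kinematic model up to the steering limit, while moderately smaller ones fail on an ordinary square block.

The main proof draws on two lines of earlier work. The geometric input is the theorem of Harrell and Loss [6], according to which the second eigenvalue of $-\mathrm d^2/\mathrm ds^2-\kappa^2$ on a closed curve is nonpositive. The analytic input is a trace formula for the periodic Camassa–Holm spectral problem [7], of the kind studied in [8,9]. We use it in the manner of Lieb and Thirring [10] and Aizenman and Lieb [11]. That one-gap potentials give equality in a periodic Lieb–Thirring inequality was shown by Frank, Gontier and Lewin [12]. The new step is to turn such equality into a strict bound of the rotation number by the mean absolute curvature. The third result applies the known worst-trajectory method for planar switched systems [13,14] and realizes the instability on a simple closed road.

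Section 2 reviews Floquet theory, and specialists need it only for notation. Section 3 describes the model. Sections 4–6 each begin with a result, which is then derived in subsections. Examples and a remedy are discussed in Section 7, and Section 8 concludes the paper.

## 2 Floquet Theory for Weighted Hill Equations

Let $q$ be positive, continuous and $S$-periodic, and let $\langle\cdot\rangle$ denote the mean over a period. Consider

$$e''+(\lambda q^2-1)e=0. \tag{2}$$

Up to scaling, this is the Camassa–Holm spectral problem with momentum $q^2$. We recall its standard properties; see [15], and also [16] for the complex Floquet exponent.

### 2.1 Bands and Gaps

Let $\Delta(\lambda)$ be half the trace of the monodromy matrix over $[s_0,s_0+S]$, and let $Y(\lambda)$ be its upper right entry. Both are entire functions of order at most $1/2$. The zeros of $\Delta^2-1$, listed with multiplicity, are

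$$0<\lambda_0<\lambda_1^-\le\lambda_1^+<\lambda_2^-\le\lambda_2^+<\cdots\to\infty .$$

The periodic eigenvalues are $\lambda_0,\lambda_2^\pm,\lambda_4^\pm,\dots$, and the eigenfunction of $\lambda_0$ is positive. The $j$-th gap is *open* if $\lambda_j^-<\lambda_j^+$. The zeros of $Y$ are simple. They are the Dirichlet eigenvalues $\mu_j(s_0)\in[\lambda_j^-,\lambda_j^+]$, $j\ge1$.

### 2.2 Growth Rate and Rotation Number

On $\mathbb C\setminus[\lambda_0,\infty)$ the multipliers are $\exp(\pm Sw(\lambda))$. Here $w$ is analytic, has positive real part, and is real for $\lambda<\lambda_0$. It has continuous boundary values

$$w(t\pm \mathrm i0)=L(t)\mp \mathrm i\,\omega(t).$$

For $t\ge\lambda_0$, the growth rate $L(t)\ge0$ is positive exactly inside the open gaps. The rotation number $\omega(t)$ is $\pi$ times the mean number of zeros of a solution per unit length. It vanishes for $t\le\lambda_0$ and equals $j\pi/S$ on $[\lambda_j^-,\lambda_j^+]$. For $t>0$ it is nondecreasing in both $t$ and $q$, by Sturm's comparison theorem.

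For $\lambda<\lambda_0$ the two Floquet solutions have no zeros. Let $r_\pm$ be their logarithmic derivatives, so that $\langle r_\pm\rangle=\pm w$. Since $(1,r_\pm(s_0))$ are eigenvectors of the monodromy matrix,

$$\tfrac14\big(r_+(s_0)-r_-(s_0)\big)^2=\frac{\Delta^2-1}{Y^2}. \tag{3}$$

Appendix A verifies the expansions

$$w(\lambda)=1-\tfrac12\langle q^2\rangle\lambda+O(\lambda^2)\qquad(\lambda\to0), \tag{4}$$

$$r_\pm/\sqrt{-\lambda}\to\pm q\quad\text{uniformly in }s\qquad(\lambda\to-\infty), \tag{5}$$

$$w(\lambda)/\sqrt{-\lambda}\to\langle q\rangle\qquad(|\lambda|\to\infty). \tag{6}$$

The limit (6) holds along every ray except the positive axis, and the quotient is bounded for $|\lambda|\ge1$.

## 3 Path-following Model

Consider the kinematic bicycle model with wheelbase $l$, speed $V>0$ and steering angle $\gamma$. Let $s$ be the arclength coordinate of the road point closest to the rear axle center, and let $\kappa(s)$ be the curvature there. If the road crosses itself, this point is followed continuously along the current branch. With lateral deviation $e$ and relative yaw angle $\theta$, the model and the controller of [1] are

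$$\dot s=\frac{V\cos\theta}{1-\kappa e},\qquad \dot e=V\sin\theta,\qquad \dot\theta=\frac Vl\tan\gamma-\frac{V\kappa\cos\theta}{1-\kappa e}, \tag{7}$$

$$\gamma=\arctan(\kappa l)+\gamma_{\rm fb},\qquad \gamma_{\rm fb}=g\big(k_1(\theta+\arctan(k_2e))\big). \tag{8}$$

About the wrapper function we use only that $g\in C^1$, $g(0)=0$ and $g'(0)=1$. Exact tracking, $e\equiv\theta\equiv0$, is a solution on every road.

Unless units are shown, we now measure $s$, $e$ and $1/\kappa$ in wheelbases. Near exact tracking, $s$ can serve as the independent variable, and (7) becomes

$$e'=(1-\kappa e)\tan\theta,\qquad \theta'=\frac{1-\kappa e}{\cos\theta}\tan\gamma-\kappa .$$

Linearizing in $e$ and $\theta$, with no assumption that $\kappa$ is nearly constant, gives $\theta=e'$ and

$$e''+aq^2e'+(\lambda q^2-1)e=0, \tag{9}$$

where

$$q=\sqrt{1+\kappa^2},\qquad a=-k_1,\qquad \lambda=1-k_1k_2l .$$

Condition (1) is equivalent to $a>0$, $\lambda>1$, and we call such gains *admissible*. Setting $a=0$ yields (2).

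For bounded $\kappa$, the neglected terms are $o(|e|+|\theta|)$ uniformly in $s$. Hence uniform exponential stability of (9) implies local exponential stability of exact tracking. If $\kappa$ is periodic, a Floquet multiplier of modulus greater than one implies instability.

We call a road of periodic curvature *resonant* if (9) has such a multiplier for some admissible gains. These gains then form an open set. The *turning number* of a closed road is $n=\frac1{2\pi}\oint\kappa\,\mathrm ds$. It equals $\pm1$ if the road is simple.

## 4 Resonant Roads

**Theorem 1.** *Let the curvature be continuous, periodic and nonconstant. The road is resonant in each of the following cases:*

1. *the curvature vanishes somewhere;*
2. *the road is closed and has turning number $0$ or $\pm1$.*

*In particular, among simple closed roads with continuous curvature, exact tracking is stable for all gains (1) if and only if the road is a circle.*

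On a circle, (9) has constant positive coefficients and is stable. For the rest of this section, we consider a nonresonant road with continuous, periodic, nonconstant curvature. Then $q$ is also nonconstant.

If $L(t)>0$ for some $t>1$, then by continuity of the multipliers (9) is unstable for $\lambda=t$ and all small $a>0$. Therefore

$$L(t)=0\qquad\text{for all }t>1. \tag{10}$$

We derive from (10) that $\kappa$ has no zeros and that $\omega(1)<\langle|\kappa|\rangle$. We then compare this with a lower bound on $\omega(1)$ for closed roads.

### 4.1 The Curvature Cannot Vanish

By (10), every open gap satisfies $\lambda_j^+\le1$, so the set $G$ of open gaps is finite. Apply Hadamard's factorization to the numerator and denominator in (3). The factors of the closed gaps cancel, and $r_\pm=\pm1$ at $\lambda=0$. Thus

$$\tfrac14(r_+-r_-)^2=\Big(1-\frac\lambda{\lambda_0}\Big)\prod_{j\in G}\frac{(1-\lambda/\lambda_j^-)(1-\lambda/\lambda_j^+)}{(1-\lambda/\mu_j)^2}.$$

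Letting $\lambda\to-\infty$ and using (5), we obtain the usual type of finite-gap formula (cf. [5,7]):

$$q(s_0)^2=\frac1{\lambda_0}\prod_{j\in G}\frac{\mu_j(s_0)^2}{\lambda_j^-\lambda_j^+}\ \ge\ \frac1{\lambda_0}\prod_{j\in G}\frac{\lambda_j^-}{\lambda_j^+}. \tag{11}$$

Since $q$ is nonconstant, $G$ is not empty. The lower edge of the first open gap exceeds $\lambda_0$, and the lower edge of each further one exceeds the upper edge of its predecessor. The last expression in (11) is therefore greater than $1/\lambda^+_{\max G}\ge1$.

Hence $\kappa(s_0)\ne0$ for every $s_0$, which proves case 1.

### 4.2 A Sum Rule

For any positive continuous periodic $q$ and any $\tau>0$, we claim that

$$\int_0^\tau\omega(t)\frac{\sqrt{\tau-t}}{t^2}\,\mathrm dt+\int_\tau^\infty L(t)\frac{\sqrt{t-\tau}}{t^2}\,\mathrm dt=\frac{\pi\sqrt\tau}2\Big\langle\big(q-\tau^{-1/2}\big)^2\Big\rangle. \tag{12}$$

Integrate $f(\lambda)=w(\lambda)\sqrt{\tau-\lambda}/\lambda^2$ around a large disc slit along $[\min(\lambda_0,\tau),\infty)$. By (4), the residue at the only pole, $\lambda=0$, is

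$$-\frac{\sqrt\tau}2\langle q^2\rangle-\frac1{2\sqrt\tau}.$$

By (6) and dominated convergence, the integral over the circle tends to $-2\pi \mathrm i\langle q\rangle$. The slit contributes $2\mathrm i\int\operatorname{Im}f(t+\mathrm i0)\,\mathrm dt$, where

$$\operatorname{Im}f(t+\mathrm i0)=\begin{cases}-\omega(t)\sqrt{\tau-t}/t^2,&t<\tau,\\ -L(t)\sqrt{t-\tau}/t^2,&t>\tau.\end{cases}$$

The residue theorem shows that the left side of (12) equals

$$\pi\Big(\frac{\sqrt\tau}2\langle q^2\rangle-\langle q\rangle+\frac1{2\sqrt\tau}\Big),$$

which is the right side.

### 4.3 The Error Rotates More Slowly Than the Road Turns

Freezing the curvature at each point and averaging predicts the rotation number

$$\omega_{\rm fr}(t)=\Big\langle\sqrt{(tq^2-1)_+}\Big\rangle,\qquad \omega_{\rm fr}(1)=\langle|\kappa|\rangle,$$

where $x_+=\max(x,0)$. The difference $d=\omega_{\rm fr}-\omega$ is continuous and vanishes near $t=0$. Define

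$$F(\tau)=\int_0^\tau d(t)\frac{\sqrt{\tau-t}}{t^2}\,\mathrm dt .$$

We establish three properties of this continuous function.

*(a) $F\ge0$.* For every constant $b>0$,

$$\int_0^\tau\sqrt{(tb^2-1)_+}\,\frac{\sqrt{\tau-t}}{t^2}\,\mathrm dt=\frac{\pi\sqrt\tau}2\big(b-\tau^{-1/2}\big)_+^2 .$$

For $b\ge\tau^{-1/2}$ this is (12) with $q\equiv b$, and otherwise both sides vanish. Substituting $b=q(s)$ and averaging gives

$$F(\tau)=\frac{\pi\sqrt\tau}2\Big\langle\big(q-\tau^{-1/2}\big)_+^2\Big\rangle-\int_0^\tau\omega(t)\frac{\sqrt{\tau-t}}{t^2}\,\mathrm dt. \tag{13}$$

Now apply (12) to $\tilde q=\max(q,\tau^{-1/2})$. Its right side is the first term of (13). The rotation number of $\tilde q$ is at least $\omega$ and its growth rate is nonnegative, so $F(\tau)\ge0$.

*(b) $F(\tau)=0$ for $\tau\ge1$.* In this range $q\ge1\ge\tau^{-1/2}$, and the second integral in (12) vanishes by (10). Comparing (12) with (13) gives the claim.

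*(c) $F$ is not identically zero.* The positive periodic solution at $\lambda_0$ satisfies $\langle(\lambda_0q^2-1)e\rangle=0$. As $q$ is nonconstant, $\lambda_0q^2>1$ somewhere, so $\omega_{\rm fr}(\lambda_0)>0$. Since $\omega=0$ on $(0,\lambda_0]$, it follows that $F(\lambda_0)>0$.

We recover $d$ from $F$ by Abel inversion. Exchanging the order of integration gives

$$\int_0^t\frac{F(\tau)}{\sqrt{t-\tau}}\,\mathrm d\tau=\frac\pi2\int_0^t\frac{d(x)}{x^2}(t-x)\,\mathrm dx .$$

For $t>1$, property (b) restricts the left integral to $[0,1]$. Differentiating twice yields

$$d(t)=\frac{3t^2}{2\pi}\int_0^1\frac{F(\tau)}{(t-\tau)^{5/2}}\,\mathrm d\tau,\qquad t>1 .$$

Use (a) and $(t-\tau)^{-5/2}\ge t^{-5/2}$, and let $t\downarrow1$. This gives $d(1)\ge\frac3{2\pi}\int_0^1F\,\mathrm d\tau$, which is positive by (a)–(c). Hence

$$\omega(1)<\langle|\kappa|\rangle. \tag{14}$$

### 4.4 Closing the Road

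Suppose now that the road is closed, and let $S$ be its length. The theorem of Harrell and Loss [6] implies

$$S\,\omega(1)\ge2\pi. \tag{15}$$

We include a proof that needs only continuous curvature. As in [17], it uses the coordinates as test functions.

Let $\mathbf X(s)$ be the position along the road, with the origin chosen so that $\langle\kappa^2\mathbf X\rangle=\mathbf 0$. Then

$$1=\langle|\mathbf X'|^2\rangle=-\langle\mathbf X\cdot\mathbf X''\rangle\le\langle\kappa^2|\mathbf X|^2\rangle^{1/2}.$$

Thus the form $\langle e'^2-\kappa^2e^2\rangle$ is nonpositive on at least one coordinate $X_i$. That coordinate is nonconstant, because a closed regular curve cannot lie on a line.

The form is negative on nonzero constants, and its cross term between $1$ and $X_i$ vanishes by the choice of origin. Consequently $\langle e'^2+e^2\rangle\le\langle q^2e^2\rangle$ on a two-dimensional space of periodic functions. The min-max principle gives $\lambda_2^-\le1$, which implies (15).

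By Section 4.1 the curvature has constant sign, so $S\langle|\kappa|\rangle=2\pi|n|$. Combining (14) and (15), we find

$$2\pi\le S\,\omega(1)<2\pi|n| .$$

Therefore $|n|\ge2$. This proves case 2 and completes the proof of Theorem 1. ∎

## 5 Nonresonant Roads

The last inequality leaves room for roads that turn at least twice, and each of these turning numbers occurs.

**Theorem 2.** *Let $n\ge2$ be an integer and let $\kappa_0>0$. There are real-analytic closed roads of turning number $n$, with nonconstant curvature arbitrarily close to $\kappa_0$, on which exact tracking is locally exponentially stable for all gains (1).*

The simplest example is a threefold symmetric deformation of a twice-traversed circle. We take (11) with a single gap placed below $\lambda=1$. Since the damping in (9) is itself periodic, hiding the gap does not by itself prove stability, so the damping is treated separately.

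### 5.1 Construction of the Road

Set $\lambda_0=1/(1+\kappa_0^2)$. For $\beta\in(\lambda_0,1)$ and small $\delta\ge0$, define

$$R(x)=(x-\lambda_0)\big((x-\beta)^2-\delta^2\big),\qquad \Lambda=-R(0),\qquad \Sigma=\lambda_0+2\beta .$$

Let $\varphi(y)$ solve $\varphi_y=\sqrt{\mu-\lambda_0}$, where $\mu=\beta-\delta\cos2\varphi$. Then $\mu(y)$ is analytic and periodic, and

$$\mu_y^2=-4R(\mu),\qquad \mu_{yy}=-2R'(\mu). \tag{16}$$

Define the road by

$$q=\mu/\sqrt\Lambda,\qquad \mathrm ds=\mathrm dy/q,\qquad \kappa=\sqrt{q^2-1}.$$

Its curvature equals $\kappa_0$ for $\delta=0$, and is positive and nonconstant for small $\delta>0$. Over one period, the road turns through the angle

$$\Phi(\beta,\delta)=\int_0^\pi\sqrt{\frac{1-\Lambda/\mu^2}{\mu-\lambda_0}}\,\mathrm d\varphi,\qquad \Phi(\beta,0)=\pi\sqrt{\frac{1-\lambda_0}{\beta-\lambda_0}} .$$

The equation $\Phi(\beta,0)=2\pi n/(n+1)$ has the simple root

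$$\beta_0=\lambda_0+(1-\lambda_0)\Big(\frac{n+1}{2n}\Big)^2,$$

and $\beta_0<1$ because $n\ge2$. The implicit function theorem provides $\beta(\delta)$ near $\beta_0$ with $\Phi=2\pi n/(n+1)$.

The rigid motion that advances the road by one period is then a rotation of order $n+1$. Hence the road closes after $n+1$ periods, with turning number $n$.

In what follows, the positive constants $C_i$ are independent of the gains and of small $\delta$.

### 5.2 Strong Damping

Let $h=\lambda q^2-1$. For all $\lambda>1$,

$$\Big|\frac{h'}h\Big|\le\frac{2q|q'|}{q^2-1}\le C_1\delta .$$

Along (9), the positive definite periodic form $H=e^2+e'^2/h$ satisfies

$$H'=-\Big(2aq^2+\frac{h'}h\Big)\frac{e'^2}h .$$

If $a\ge C_1\delta$, the bracket is positive. No nonzero solution has $e'\equiv0$ over a period, so the monodromy matrix is a strict contraction in the norm $\sqrt H$. This proves exponential stability for these gains.

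### 5.3 Weak Damping

Let $0<a<C_1\delta$. The substitution

$$e=q^{-1/2}\chi\,\exp\Big(-\frac a2\int_0^yq\,\mathrm dy\Big) \tag{17}$$

transforms (9) into

$$\chi_{yy}+(\lambda-Q)\chi=b\chi,\qquad b=aq_y+\tfrac14a^2q^2,\qquad |b|\le C_2a\delta .$$

Here, by (16),

$$Q=\frac1{q^2}+\frac{q_{yy}}{2q}-\frac{q_y^2}{4q^2}=\frac{\Lambda-\mu R'(\mu)+R(\mu)}{\mu^2}=\Sigma-2\mu .$$

Put $u=\sqrt{\lambda-\mu}$. Using (16) and Taylor's formula for the cubic $R$, we get

$$u^3\big(u_{yy}+(\lambda-Q)u\big)=R(\mu)+u^2R'(\mu)+u^4(\lambda-\Sigma+2\mu)=R(\lambda).$$

It follows that the Ermakov–Lewis form [18]

$$I=(u\chi_y-u_y\chi)^2+R(\lambda)\chi^2/u^2$$

satisfies

$$|I_y|=\big|2bu\chi(u\chi_y-u_y\chi)\big|\le|b|\,\frac{\lambda-\mu}{\sqrt{R(\lambda)}}\,I\le C_3a\delta\,I .$$

The last bound is uniform in $\lambda\ge1$, since the roots of $R$ stay below $1$ by a fixed margin.

The form $I$ is positive definite and periodic. Thus $(\chi,\chi_y)$ grows at most like $\exp(C_3a\delta y/2)$, while the exponential factor in (17) is at most $\exp(-ay/2)$. For $\delta<1/C_3$, all solutions of (9) decay exponentially. Together with Section 5.2, this proves Theorem 2. ∎

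## 6 Gain Selection for Bounded Curvature

Theorem 1 shows that (1) must be strengthened when the road is not known in advance. Consider all roads with piecewise continuous curvature satisfying $|\kappa|\le\kappa_{\max}$, where $\kappa_{\max}>0$. For admissible gains, put

$$M=1+\kappa_{\max}^2,\qquad D_m(p)=p^2-1+m(ap+\lambda),\qquad J=(-\lambda/a,0).$$

Let $D_*=D_M$ on $J$ and $D_*=D_1$ elsewhere. If $D_*(p)\le0$ for some $p<0$, set $\Gamma=-\infty$. Otherwise define the elementary integrals

$$\ell_{\rm b}=\int_J\frac{\mathrm dp}{D_M(p)},\qquad \ell_{\rm s}=\int_{\mathbb R\setminus J}\frac{\mathrm dp}{D_1(p)},$$

and set

$$\Gamma=\frac12\ln\frac{\lambda M-1}{\lambda-1}-\frac a2\big(M\ell_{\rm b}+\ell_{\rm s}\big). \tag{18}$$

**Theorem 3.** *For admissible gains, (9) is exponentially stable uniformly over all roads with $|\kappa|\le\kappa_{\max}$ if and only if $\Gamma<0$. If $\Gamma>0$, exact tracking is unstable on some smooth simple closed road obeying this bound.*

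When $\Gamma$ is finite, the worst road alternates bends of maximal absolute curvature and length $\ell_{\rm b}$ with straights of length $\ell_{\rm s}$. The derivation is a direct version of the method of [13,14].

### 6.1 Sufficiency

Write $\mathbf x=(e,e')$ and $m=q^2\in[1,M]$. Between zeros of $e$, the slope $p=e'/e$ obeys $p'=-D_m(p)$. At a zero it passes from $-\infty$ to $+\infty$. Notice that $D_*=\max_mD_m$ for $p<0$, and $D_*=\min_mD_m$ for $p\ge0$.

Choose $c,\varepsilon,P>0$ so that $D_m(p)\ge c(1+p^2)$ for all $m$ and all $p\notin(-P,-\varepsilon)$. On an interval without zeros, $p$ can lie outside $(-P,-\varepsilon)$ only on an initial and a final part, of total length at most $\pi/c$. In between, $(\ln|e|)'\le-\varepsilon$ and $|\mathbf x|$ is comparable to $|e|$. Hence, on such intervals,

$$|\mathbf x(s_2)|\le C\exp\big(-\varepsilon(s_2-s_1)\big)|\mathbf x(s_1)|, \tag{19}$$

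with $C$ independent of the road.

If $D_*(p_0)\le0$ for some $p_0<0$, then $p$ cannot cross $p_0$ downward. Thus $e$ has at most one zero, and (19) proves stability.

Otherwise, integrating $p/D_m=(D_m'-am)/(2D_m)$ and using $D_1=D_M$ at $p=-\lambda/a$ gives

$$\Gamma=\lim_{T\to\infty}\int_{-T}^T\frac{p\,\mathrm dp}{D_*(p)} .$$

The function

$$W=|e|\exp\int_0^p\frac{x\,\mathrm dx}{D_*(x)}$$

is comparable to $|\mathbf x|$, since $x/D_*(x)=1/x+O(x^{-2})$ at infinity. At each zero of $e$ it is multiplied by $\exp\Gamma$, and between zeros

$$(\ln W)'=p\,(D_*-D_m)/D_*\le0. \tag{20}$$

Let $\Gamma<0$. By (19), $W$ is at least halved on every zero-free interval of a sufficiently large fixed length. On an interval of that length containing a zero, it is multiplied by at most $\exp\Gamma$. Uniform exponential decay follows.

### 6.2 Necessity

Let $\Gamma\ge0$. Start from $\mathbf v=(0,1)$, and choose $m=M$ while $p\in J$ and $m=1$ otherwise. Equality holds in (20), so after the distance $\ell_{\rm b}+\ell_{\rm s}$ the state is $-\exp(\Gamma)\mathbf v$.

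Repeating this cell gives a road on which the solution does not decay. For $\Gamma>0$, Appendix B turns it into a smooth simple closed road that is unstable. ∎

## 7 Discussion

### 7.1 Numerical Examples

We take $l=2.57$ m and $k_2=0.02$ m⁻¹ from [1]. The steering limit of $30$ deg used there corresponds to $M=4/3$. Evaluating (18) gives the following rounded values.

| $k_1$ | Bend length [m] | Straight length [m] | $\Gamma$ | Exact tracking |
|---|---|---|---|---|
| $-0.5$ | 9.5 | 15.0 | $-1.36$ | locally stable on all roads within the bound |
| $-0.2$ | 7.5 | 26.0 | $0.36$ | unstable on some simple closed road |

The first row contains the gains simulated in [1]. The closed test tracks of varying curvature in that paper have points of zero curvature, so they are resonant by Theorem 1, but not at these gains.

The gains in the second row already fail on a square block with straights of 25 m and corners of radius 5 m. Multiplying the two constant-coefficient transfer matrices of (9) gives a multiplier of about $-1.22$ per side. Small errors therefore grow by a factor of about $2.2$ per lap.

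### 7.2 Continuity of the Curvature

Continuity cannot be dropped from Theorem 1. Four arcs of equal radius that turn alternately left and right can form a simple closed peanut-shaped road. On it, $q$ is constant, and (9) is stable for all admissible gains.

### 7.3 Removing the Resonance

The excitation comes from the way (8) combines feedforward and feedback. As in feedback linearization [19], one may instead command, in the original units,

$$\tan\gamma=\frac{l\kappa\cos\theta}{1-\kappa e}+\tan\gamma_{\rm fb}.$$

Then (7) gives $\dot e=V\sin\theta$ and $\dot\theta=(V/l)\tan\gamma_{\rm fb}$ as long as $\kappa e<1$. The road disappears from the error dynamics, and (1) ensures local stability on every road of bounded curvature.

## 8 Conclusion

The curvature-independent stability condition (1) was examined on roads of varying curvature. Among simple closed roads with continuous curvature, it is sufficient only on circles, while noncircular exceptions exist for every turning number of at least two. For roads of bounded curvature, the condition $\Gamma<0$ supplies the missing requirement for uniform stability.

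Three questions remain open. First, (10) is necessary for nonresonance, but stability under all dampings was proved only for the roads of Section 5, so the nonresonant roads of higher turning number are not classified. Second, Theorem 1 finds unstable gains with small $|k_1|$ and fixed $k_1k_2$, but gives no lower bound on the growth rate in terms of the distance from a circle. Third, the results concern the kinematic model near exact tracking. The effects of steering dynamics, tires and delay, and the motion that develops after stability is lost, are left for future work.

## Appendix A: Expansions of the Floquet Exponent

The functions $r_\pm$ are the two periodic solutions of the Riccati equation

$$r'=1-\lambda q^2-r^2 .$$

Near $\lambda=0$ we have $r_+=1+\lambda r_1+O(\lambda^2)$, with $r_1'=-q^2-2r_1$. Averaging gives (4).

Let $\lambda=-\nu^2$, and choose smooth periodic functions $0<\underline q<q<\overline q$. For large $\nu$, the strip $\nu\underline q\le r\le\nu\overline q$ is forward invariant. It therefore contains a periodic solution, which is $r_+$ because its mean is positive. The two bounds can be taken arbitrarily close to $q$, which proves (5) for $r_+$. Reversing $s$ proves it for $r_-$, and averaging gives (6) on the negative axis.

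For complex $\lambda$ with $|\lambda|\ge1$, Gronwall's inequality applied to $(|\lambda|^{1/2}e,e')$ gives $\operatorname{Re}w\le C|\lambda|^{1/2}$. Moreover,

$$2\Delta=\exp(Sw)\big(1+\exp(-2Sw)\big),$$

where the second factor has positive real part. The zeros $z_j$ of $\Delta$ are real, one in each band, and satisfy $z_j\ge cj^2$ by Sturm comparison. Hadamard's factorization therefore gives

$$S\,|\operatorname{Im}w|\le\frac\pi2+\sum_j\big|\arg(1-\lambda/z_j)\big|\le C|\lambda|^{1/2}.$$

Thus $w/\sqrt{-\lambda}$ is bounded for $|\lambda|\ge1$. Vitali's theorem, applied to its dilations, extends the limit (6) from the negative axis to every ray other than the positive axis.

## Appendix B: Closing the Worst Road

Let $\Gamma>0$, and let $\mathbf A$ be the transfer matrix of the cell in Section 6.2. It has the eigenvalue $-\exp\Gamma$ with eigenvector $\mathbf v=(0,1)$. Let $\mathbf z$ be the corresponding left eigenvector with $\mathbf z^{\top}\mathbf v=1$. Since $0<\det\mathbf A<1$, the other eigenvalue lies inside the unit circle.

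Only $\kappa^2$ enters (9). We may therefore divide the bend into equal arcs whose curvatures follow the repeated sign pattern $+,-,-,+$. If the arcs are short enough, the cell is a graph over a line segment, and it begins and ends on that line, tangent to it.

Join $N$ cells, a straight of length $\sigma\ge0$, and a semicircle. Fix the radius of the semicircle larger than both $1/\kappa_{\max}$ and the lateral excursion of a cell. This curve and its copy rotated by $\pi$ form a simple closed road.

Let $\mathbf B$ be the transfer matrix of the semicircle, and let $\mathbf A_0$ be the coefficient matrix of (9) on a straight. The monodromy matrix over half a lap has trace

$$(-\exp\Gamma)^N\,\mathbf z^{\top}\mathbf B\exp(\sigma\mathbf A_0)\mathbf v+o(1),\qquad N\to\infty .$$

The vectors $\mathbf v$ and $\mathbf A_0\mathbf v=(1,-a)$ are independent, so the coefficient is nonzero for some $\sigma$. For large $N$, the trace exceeds $2$ in modulus, and a multiplier lies outside the unit circle.

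Finally, convolve the curvature with a narrow nonnegative mollifier. This preserves the curvature bound, the half-lap period, and the turning angle $\pi$ per half lap, so the road remains closed. As the mollifier narrows, the road converges in $C^1$ and the coefficients of (9) converge in $L^1$. The smoothed road is therefore still simple and unstable. ∎
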